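# Variable Importance in Deep Bayesian Neural Networks: A Short Proof of a Corrected Bernstein–von Mises Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu (2019) states a Bernstein–von Mises (BvM) theorem for gradient-based variable importance in a deep Bayesian neural network (BNN). We show that (1) the theorem is false as printed, so it cannot be proved at full strength, and (2) its conclusion has a short elementary proof once the output prior is Gaussian, the features satisfy two regularity conditions, and the centering may depend on the hidden weights. The proof writes a posterior draw as a regression on perturbed data and expands a square. Counterexamples show that neither regularity condition can be dropped, and that in general no centering based on the data alone will work. We also correct the accompanying concentration theorem.

## 1 Introduction

A natural way to select variables in nonlinear regression is to measure the size of each partial derivative of the regression function. A BNN supplies a joint posterior for these measures, and one would like to know whether it is approximately normal. The main result of Liu [1] (Theorem 2, with its multivariate form, Theorem 3) asserts that it is, whenever the posterior of the regression function concentrates and the network width is $o(\sqrt n)$.

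**Summary of Contributions.** We ask when this assertion is true and how little is needed to prove it. Theorem 2 below obtains the univariate and multivariate conclusions together, with an explicit remainder, for any depth and any prior on the hidden weights. Its proof (Appendix A) uses only Gaussian conjugacy, the singular value decomposition and Markov's inequality. It needs regularity conditions absent from [1], which hold automatically for almost every truth when the architecture is fixed and the design has a density (Proposition 1). Section 4 shows that the original assertion fails even for one neuron with a uniform design.

**Related Work.** The standard route to a semiparametric BvM theorem combines a likelihood expansion, a Laplace transform and a change of measure [2]. Wang and Ročková [3] follow it for ReLU networks, conditioning on the hidden weights and then controlling the error uniformly over them. Rosa [4] gives an alternative based on Stein's method and localization. We borrow the conditioning and need none of the other steps.

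The closest results concern fixed features. Bontemps [5] treats smooth functionals by a total variation approximation followed by a Taylor expansion. Deng et al. [6] study the present functional assuming a bounded differentiation operator.

Our representation of a posterior draw is a known sampling device ([7]; [8, Lemma 3]). Normal mixtures with model-dependent centers appear in [9], and posteriors of nondifferentiable functionals in [10]. Proposition 1 adapts Doob's martingale argument [11]. References to [1] are to the statements in the arXiv version. Its supplementary proofs were not available to us, and we use none of its results.

## 2 Background

**Nonparametric Regression.** We observe $\mathcal D_n=\{x_i,y_i\}_{i=1}^n$, where $x_i\in[0,1]^P$ and $y_i=f_0(x_i)+e_i$. The noise $e\sim N(0,s^2I_n)$ is independent of the design. The constants $P$ and $s$ are fixed, and $\|f_0\|_\infty\le C$. We identify a function with its vector of values at the design points. We write $|\cdot|$ for the Euclidean norm, $\langle u,v\rangle_n=u^\top v/n$, and $\|v\|_n=|v|/\sqrt n$.

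**Model Space and Prior.** With $\sigma$ the ReLU function, a network of depth $L$ and width $K$ is
$$f=\theta^\top\phi_W,\qquad \theta=(b_0,\beta),\qquad \phi_W(x)=(1,\ \sigma W_L\cdots\sigma W_1x)\in\mathbb R^{K+1}.$$
The prior on $W$ is arbitrary. It may depend on $n$ and may impose the sparsity and norm constraints of [1]. Independently, $\theta\sim N(0,\tau^2I)$ with $\tau$ fixed. The posterior is denoted $\Pi_n$.

**Rate of Posterior Concentration.** The symbols $O_P$ and $o_P$ refer to the joint law of the data, generated under $f_0$, and a posterior draw. For random $a_n$, $O_P(a_n)$ denotes $a_n$ times a tight sequence. Concentration at rate $\epsilon_n\to0$, as defined in [1, Definition 1], then reads
$$\|f-f_0\|_n^2=O_P(\epsilon_n).\tag{1}$$
For posterior laws, $\leadsto$ means convergence in probability in the bounded Lipschitz distance $d_{BL}$.

**Measure of Variable Importance.** Let $\partial_p$ be the weak derivative in the $p$th input, computed with $\sigma'(0)=0$. Put $\psi_p(f)=\|\partial_pf\|_n^2$. For an i.i.d. design with law $\mu$, put $\Psi_p(f)=\int(\partial_pf)^2d\mu$.

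The statement in [1] applies a differentiation operator $D_p$ to the noise vector, which requires a definition. We let $D_pv$ be the derivative of the least squares fit of $v$ on the features. Let $\Phi$ and $\Phi_p$ have rows $\phi_W(x_i)^\top$ and $\partial_p\phi_W(x_i)^\top$. With $\Phi^+$ the pseudoinverse, set
$$Q=\Phi\Phi^+,\qquad D_p=\Phi_p\Phi^+,\qquad H_p=D_p^\top D_p .$$
Following [1], where the formulas are written for $s=1$, define
$$\hat\psi_p=\|D_p(f_0+e)\|_n^2,\qquad \eta_p=s^2\operatorname{tr}(H_p)/n,$$
$$\psi_p^c(f)=\psi_p(f)-\eta_p,\qquad \hat\psi_p^c=\hat\psi_p-\eta_p .$$
These objects depend on $W$. Omitting the index $p$ denotes the vector of all $P$ coordinates.

## 3 Learning Variable Importance with Corrected Guarantees

The first assumption is that of [1].

**Assumption 1 (Model Size).** $K=o(\sqrt n)$.

The second is an addition. Let $\kappa$ be the smallest nonzero eigenvalue of $\Phi^\top\Phi$. Let $\Lambda$ be the least constant such that $|\Phi_pv|\le\Lambda|\Phi v|$ for all $v$ and $p$, with $\Lambda=\infty$ if there is none. Put
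$$\rho_n=\sqrt{\epsilon_n}+K/\sqrt n+\sqrt n/\kappa .$$

**Assumption 2 (Feature Regularity).** (a) $\sqrt n/\kappa=o_P(1)$, and (b) $\Lambda^2\rho_n=o_P(1)$.

Part (a) says that the data dominate the output prior. Part (b) says that function values control derivatives on the span of the features. Given (1), Assumption 1 and part (a), it holds whenever $\Lambda=O_P(1)$.

### 3.1 Rate of Posterior Concentration

Theorem 1 of [1] claims that (1) alone gives the rate $\epsilon_n$ for variable importance. The following version is valid.

**Theorem 1 (Concentration of $\psi_p$).** *Assume (1), an i.i.d. design, uniformly bounded $\partial_pf_0$, and $\max_p\|\partial_p(f-f_0)\|_n=O_P(\|f-f_0\|_n)$. Then*
$$\max_p|\psi_p(f)-\Psi_p(f_0)|=O_P(\sqrt{\epsilon_n}+n^{-1/2}).$$

The proof is in Appendix B. The derivative condition, analogous to that of [6], is a substantial assumption. Without it even consistency can fail (Example 1). The rate cannot in general be improved to $\epsilon_n$ (Theorem 3).

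### 3.2 Uncertainty Quantification

**Theorem 2 (BvM for $\psi^c$).** *Assume (1) and Assumptions 1 and 2. A posterior draw can be constructed so that*
$$\sqrt n\,\big(\psi^c(f)-\hat\psi^c\big)=Z_n+O_P(\Lambda^2\rho_n),\tag{2}$$
*where, given $(\mathcal D_n,W)$, the vector $Z_n$ is exactly $N(0,V_n)$ with*
$$(V_n)_{pq}=4s^2\langle H_pf_0,H_qf_0\rangle_n .$$
*Consequently the posterior law of the left side of (2) is within $o_P(1)$ of $\int N(0,V_n)\,d\Pi_n(W)$ in $d_{BL}$. If $V_n$ converges in probability to a constant matrix $V_0$, then*
$$\Pi\big(\sqrt n(\psi^c(f)-\hat\psi^c)\mid\mathcal D_n\big)\leadsto N(0,V_0).$$

The proof is in Appendix A. For $s=1$, the covariance formula is that of [1, Theorem 3], and its diagonal $4\|H_pf_0\|_n^2$ is that of [1, Theorem 2]. When $\Lambda=O_P(1)$, the rate $\epsilon_n$ may be arbitrarily slow, as in [1]. Moreover,
$$\eta_p\le s^2\Lambda^2(K+1)/n=o_P(n^{-1/2}),\tag{3}$$
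so any other de-biasing terms of order $o_P(n^{-1/2})$ give the same limit.

**From Normality to Coverage.** The usual coverage argument requires a center that does not vary with the posterior draw. Theorem 2 determines exactly when one is available.

**Corollary 1 (Centering and Coverage).** *Assume the conditions of Theorem 2, with $V_n\to V_0$ in probability.*

*(i) Let $c_n$ be a function of the data. Then $\Pi(\sqrt n(\psi^c(f)-c_n)\mid\mathcal D_n)\leadsto N(0,V_0)$ if and only if $\sqrt n(\hat\psi^c-c_n)=o_P(1)$.*

*(ii) Suppose $W$ is nonrandom, $f_0=\theta_0^\top\phi_W$ and $V_0\ne0$. Then $\hat\psi^c$ is unbiased for $\psi(f_0)$, given any design with $\Lambda<\infty$. The $(1-\alpha)$ credible cube for $\psi^c(f)$ centered at $\hat\psi^c$ covers $\psi(f_0)$ with probability tending to $1-\alpha$.*

**When the Added Assumption Is Automatic.** Assumption 2 typically holds when the hidden weights are learned.

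**Proposition 1.** *Let the architecture and the prior $\Pi$ not depend on $n$, and let the design be i.i.d. with a Lebesgue density. Then $\Lambda+n/\kappa=O_P(1)$ for $\Pi$-almost every $f_0$. For these $f_0$, condition (1) implies Assumption 2.*

Both results are proved in Appendix B.

## 4 Counterexample Analysis

All three examples have $s=\tau=L=1$ and satisfy the hypotheses of [1], with $\epsilon_n=1/n$.

### 4.1 Necessity of Regularity Conditions

**Example 1 (only part (b) fails).** Take $P=K=2$, $W=I_2$ and $f_0(x)=x_1$. Let $x_{i1}=x_{i2}$ be i.i.d. uniform on $[0,1]$. The likelihood is that of simple linear regression with slope $\beta_1+\beta_2$, so (1) holds and $\kappa$ is of order $n$.

The difference $\xi=\beta_1-\beta_2$ keeps its $N(0,2)$ prior. Hence the posterior of $\psi_1(f)=\beta_1^2$ converges to the law of $(1+\xi)^2/4$ and concentrates nowhere. Theorems 1–3 of [1] therefore fail, however $D_p$ and the de-biasing terms are defined from the data and $W$.

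**Example 2 (only part (a) fails).** Take $P=K=1$, $W=n^{-1/4}$, $f_0(x)=x$ and a uniform design. Then $\Lambda^2\to12$ and $\kappa/\sqrt n\to1/12$. So $\Lambda$ is bounded, and the sole obstruction is that the term $\sqrt n/\kappa$ in $\rho_n$ does not vanish.

Write $f=b_0+ax$. Let $X$ have rows $(1,x_i)$, let $\hat\vartheta=(\hat b_0,\hat a)$ be the least squares estimate, and let $\Gamma=\operatorname{diag}(1,\sqrt n)$ be the prior precision of $(b_0,a)$. The posterior is
$$N(\hat\vartheta-\Sigma\Gamma\hat\vartheta,\ \Sigma),\qquad \Sigma=(X^\top X+\Gamma)^{-1}.$$
Here $n\Sigma$ converges, $n\Sigma_{22}\to12$, and $\Gamma\hat\vartheta/\sqrt n\to(0,1)$. Thus $\sqrt n(a-\hat a)\leadsto N(-12,12)$, and
$$\sqrt n(\psi^c(f)-\hat\psi^c)=\sqrt n(a^2-\hat a^2)\leadsto N(-24,48).$$
The limit is biased, so the threshold $\sqrt n$ in part (a) is sharp.

### 4.2 Necessity of a Weight-Dependent Center

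**Theorem 3 (A Non-Normal Limit).** *Let the design be i.i.d. uniform on $[0,1]^2$, and let $f_0(x)=x_1$. Let $f=b_0+\beta\sigma(w_1x_1+w_2x_2)$, with independent standard normal priors and $w_1,w_2$ truncated to $[-1,1]$. Then (1) holds with $\epsilon_n=1/n$, and Assumptions 1 and 2 hold. However:*

*(i) the $d_{BL}$ distance from the posterior law of $\sqrt n(\psi_1(f)-1)$ to the set of all normal laws, point masses included, converges in distribution to a strictly positive random variable;*

*(ii) $E_0\Pi_n\big(|\psi_1(f)-\Psi_1(f_0)|>n^{-3/4}\big)\to1$.*

The proof is in Appendix C. By (i), (3) and the translation invariance of $d_{BL}$, no center and variance determined by the data and $f_0$ can give a BvM theorem here. The cause is one-sided: a slightly negative $w_2$ switches the neuron off on part of the square, while a slightly positive $w_2$ does not.

## 5 Discussion and Future Directions

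Given the hidden weights, the BvM phenomenon for variable importance reduces to expanding a square. Theorem 2 falls short of the printed claim in [1] by specifying the output prior, adding Assumption 2 and using a weight-dependent center. Section 4 shows that the last two changes cannot simply be undone. Some restriction on the prior is also unavoidable, since a point mass at $f_0$ satisfies (1).

Two questions are not settled here. The first is frequentist coverage when the hidden weights are learned. The second is the calibration of marginal intervals for irrelevant variables, whose limiting variance in Corollary 1(ii) is zero.

## Appendix A: Proof of Theorem 2

Work on the event $\Lambda<\infty$, whose probability tends to one. There $\ker\Phi\subset\ker\Phi_p$, so $D_p\Phi=\Phi_p$. The matrix $Q$ is an orthogonal projection of rank at most $K+1$, and
$$\psi_p(f)=\|D_pf\|_n^2,\qquad D_pQ=D_p,\qquad \|D_p\|_{\rm op}\le\Lambda .$$

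**Step 1: represent the posterior draw.** Put $\lambda=s^2/\tau^2$ and $R=(\Phi^\top\Phi+\lambda I)^{-1}$. By conjugacy, $\theta$ given $(\mathcal D_n,W)$ is $N(R\Phi^\top y,s^2R)$. Draw $W$ from its marginal posterior. Independently draw $e'\sim N(0,s^2I_n)$ and $\theta'\sim N(0,\tau^2I)$, and set
$$\theta=R\big(\Phi^\top(y+e')+\lambda\theta'\big).$$
This has the required conditional law, because its covariance is $R(s^2\Phi^\top\Phi+\lambda^2\tau^2I)R=s^2R$. Therefore
$$f=\Phi\theta=Qy+\delta,\qquad \delta=Qe'+r,$$
where
$$r=(\Phi R\Phi^\top-Q)(y+e')+\lambda\Phi R\theta' .$$

**Step 2: bound the perturbation.** The nonzero singular values $d$ of $\Phi$ satisfy $d^2\ge\kappa$. Those of $\Phi R\Phi^\top-Q$ and $\Phi R$ are $\lambda/(d^2+\lambda)$ and $d/(d^2+\lambda)$, respectively. By Markov's inequality,
$$|r|\le\frac{\lambda|y+e'|}{\kappa}+\frac{\lambda|\theta'|}{\sqrt\kappa}
=O_P\Big(\frac{\sqrt n}{\kappa}+\sqrt{\frac K\kappa}\Big)=O_P(\rho_n).$$
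The last equality holds because $\sqrt{K/\kappa}$ is the geometric mean of $K/\sqrt n$ and $\sqrt n/\kappa$.

Since $E|Qe'|^2\le s^2(K+1)$ and $\rho_n=o_P(1)$, we get $|\delta|^2=O_P(K)$. Also $H_py=H_pQy=H_p(f-\delta)$, so (1) gives
$$\|H_p(y-f_0)\|_n\le\Lambda^2\big(\|f-f_0\|_n+\|\delta\|_n\big)=O_P(\Lambda^2\rho_n).\tag{4}$$

**Step 3: expand the square.** We have $D_pf=D_py+D_p\delta$ and $D_p\delta=D_p(e'+r)$. The terms $\eta_p$ cancel, leaving
$$\sqrt n\big(\psi_p^c(f)-\hat\psi_p^c\big)
=2\sqrt n\langle H_pf_0,e'\rangle_n
+2\sqrt n\langle H_p(y-f_0),e'\rangle_n
+2\sqrt n\langle H_py,r\rangle_n
+\frac{|D_p\delta|^2}{\sqrt n}.$$
Call the first term $Z_{n,p}$. As $e'$ is independent of $(\mathcal D_n,W)$, the vector $Z_n$ is conditionally $N(0,V_n)$. Each remaining term is $O_P(\Lambda^2\rho_n)$:

- The second is conditionally centered normal with standard deviation $2s\|H_p(y-f_0)\|_n$, which is bounded in (4).
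- The third is at most $2\Lambda^2\|y\|_n|r|$ in absolute value.
- The fourth is at most $\Lambda^2|\delta|^2/\sqrt n=O_P(\Lambda^2K/\sqrt n)$.

This proves (2).

If $X_n$ denotes the left side of (2), the $d_{BL}$ distance between the laws of $X_n$ and $Z_n$ given $\mathcal D_n$ has expectation at most $E\min(2,|X_n-Z_n|)\to0$. The final assertion follows from the continuity of $V\mapsto N(0,V)$. ∎

## Appendix B: Proofs of the Other Results in Section 3

**Proof of Theorem 1.** Put $d_p=\|\partial_p(f-f_0)\|_n=O_P(\sqrt{\epsilon_n})$. Then
$$|\psi_p(f)-\psi_p(f_0)|\le2\|\partial_pf_0\|_n\,d_p+d_p^2=O_P(\sqrt{\epsilon_n}).$$
Chebyshev's inequality gives $\psi_p(f_0)-\Psi_p(f_0)=O_P(n^{-1/2})$, and $P$ is fixed. ∎

**Proof of Corollary 1.** (i) The vector $A_n=\sqrt n(\hat\psi^c-c_n)$ is a function of $(\mathcal D_n,W)$, and
$$\sqrt n(\psi^c(f)-c_n)=Z_n+A_n+o_P(1).$$
Sufficiency follows. For necessity, condition on $(\mathcal D_n,W)$ to obtain
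$$Ee^{it^\top(Z_n+A_n)}=e^{-t^\top V_0t/2}\,Ee^{it^\top A_n}+o(1).$$
The assumed limit forces $Ee^{it^\top A_n}\to1$ for every $t$, so $A_n=o_P(1)$.

(ii) When $\Lambda<\infty$ we have $\|D_pf_0\|_n^2=\psi_p(f_0)$, so
$$\hat\psi_p^c-\psi_p(f_0)=2\langle H_pf_0,e\rangle_n+\|D_pe\|_n^2-\eta_p .$$
Given the design, $\|D_pe\|_n^2$ has mean $\eta_p$. This proves unbiasedness and, by (3), makes the last two terms $o_P(n^{-1/2})$. Hence $\sqrt n(\hat\psi^c-\psi(f_0))$ converges in law to $Z\sim N(0,V_0)$.

The distribution function of $\max_p|Z_p|$ is continuous and strictly increasing on $[0,\infty)$. By Theorem 2, $\sqrt n$ times the half-width of the credible cube converges in probability to its $(1-\alpha)$ quantile. The coverage statement follows. ∎

**Proof of Proposition 1.** Fix $W$ and let $G=\int\phi_W\phi_W^\top d\mu$. If $v\in\ker G$, the Lipschitz function $v^\top\phi_W$ vanishes $\mu$-a.e. The gradient of a Lipschitz function vanishes Lebesgue-a.e. on its zero set, so $v^\top\partial_p\phi_W=0$ $\mu$-a.e. too. Thus, almost surely, $\Phi$ and all the $\Phi_p$ annihilate $\ker G$.

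On the orthogonal complement of $\ker G$, the matrix $\Phi^\top\Phi/n$ converges almost surely to a positive definite limit, while $\Phi_p^\top\Phi_p/n$ stays bounded. Therefore $T_n=\Lambda+n/\kappa$ satisfies $\limsup_nT_n<\infty$ almost surely.

Now let $\mathbb Q$ be the law under which $(W,\theta)\sim\Pi$ and the data are generated from $\theta^\top\phi_W$. The events $E_M=\{\sup_{m\ge M}T_m>M\}$ decrease to a $\mathbb Q$-null set. For $n\ge M$, martingale convergence gives
$$\Pi_n(T_n>M)\le\mathbb Q(E_M\mid\mathcal D_n)\xrightarrow[n\to\infty]{}\mathbb Q(E_M\mid\mathcal D_\infty)\quad\text{a.s.}$$
The limit decreases almost surely to zero as $M\to\infty$. Hence
$$\lim_M\limsup_n\Pi_n(T_n>M)=0\quad\mathbb Q\text{-a.s.}$$
This event concerns only the data. By Fubini's theorem it has probability one under $\Pi$-almost every $f_0$. The reverse Fatou lemma and bounded convergence then give $T_n=O_P(1)$. ∎

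## Appendix C: Proof of Theorem 3

We use the parametric BvM theorem [12, Theorem 10.1]. It concerns an i.i.d. model and an interior parameter value $\vartheta_0$ satisfying three conditions:

- The prior has a continuous positive density near $\vartheta_0$.
- The model is differentiable in quadratic mean at $\vartheta_0$, with nonsingular information $J$.
- For each $\varepsilon>0$, there are uniformly consistent tests of $\vartheta_0$ against $|\vartheta-\vartheta_0|\ge\varepsilon$.

Its conclusion is that the posterior of $h=\sqrt n(\vartheta-\vartheta_0)$ is within $o_P(1)$ of $N(\Delta_n,J^{-1})$ in total variation, for statistics $\Delta_n$ converging in law to $N(0,J^{-1})$.

**Step 1: the parameter is asymptotically normal.** Write $w=u(\cos t,\sin t)$ with $t\in(-\pi,\pi]$, and put $a=\beta u$. Then
$$f=b_0+ag_t,\qquad g_t(x)=\sigma(x_1\cos t+x_2\sin t).$$
Let $\vartheta=(b_0,a,t)$, so that $\vartheta_0=(0,1,0)$. The prior density of $(\vartheta,u)$ is proportional to
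$$\exp\{-(b_0^2+a^2/u^2+u^2)/2\},\qquad 0<u\le1/\max(|\cos t|,|\sin t|).\tag{5}$$
Its $\vartheta$-marginal is continuous and positive near $\vartheta_0$.

For $x_1>0$, the map $\vartheta\mapsto f(x)$ is differentiable at $\vartheta_0$ with gradient $(1,x_1,x_2)$. Near $\vartheta_0$, the square root of the density of $(x,y)$ is Lipschitz in $\vartheta$, with constant $O(e^{-y^2/8})$. Dominated convergence gives differentiability in quadratic mean, with $J$ the second-moment matrix of $(1,x_1,x_2)$. The lower right block of $J^{-1}$ is $\operatorname{Cov}(x)^{-1}=12I_2$.

For the tests, suppose the law of $(x,y)$ under $\vartheta_k$ converges weakly to its law under $\vartheta_0$. Dividing characteristic functions by that of the noise shows that $(x,f_k(x))$ converges in law to $(x,x_1)$. Hence $f_k(x)\to x_1$ in measure. Every subsequence has a further subsequence along which, by homogeneity of $g_t$,
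$$a_kg_{t_k}(x)=2\{f_k(x)-f_k(x/2)\}\to x_1\quad\text{for a.e. }x.$$
Choose two linearly independent such points with $x_1>0$. Eventually $a_k>0$ and the neuron is active at both, so $a_k(\cos t_k,\sin t_k)\to(1,0)$. The intercept then tends to zero, and it follows that $\vartheta_k\to\vartheta_0$.

Thus the distribution functions with $|\vartheta-\vartheta_0|\ge\varepsilon$ lie at uniform distance at least some $d>0$ from the true one. Reject when the empirical distribution function is more than $d/2$ from the true one. These tests are uniformly consistent, because the Glivenko–Cantelli theorem holds uniformly over all laws on $\mathbb R^3$. The parametric theorem therefore applies.

**Step 2: the hypotheses hold.** Step 1 gives $\|f-f_0\|_\infty=O_P(n^{-1/2})$, which implies (1). Assumption 1 holds as $K=1$.

The empirical variance $v_n$ of $g_t$ tends to $1/12$ in probability. Since $|\partial_pg_t|\le1$, we have $\Lambda^2\le1/v_n$. Since $0\le ug_t\le2$,
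$$\kappa\ge\frac{\det(\Phi^\top\Phi)}{\operatorname{tr}(\Phi^\top\Phi)}\ge \frac{nu^2v_n}{5}.$$
Given $\vartheta$, the likelihood does not involve $u$. By (5), the conditional posterior density of $u$ is therefore bounded uniformly over $|a|\le2$, so $1/u=O_P(1)$. Assumption 2 follows.

**Step 3: the importance is not asymptotically normal.** Write $t^-=\max(-t,0)$. Let $G_n$ be the empirical distribution function of the ratios $x_{i1}/x_{i2}$. For $|t|\le\pi/4$,
$$\psi_1(f)=a^2\cos^2t\,\{1-G_n(\tan t^-)\}.$$
The ratios have distribution function $z/2$ on $[0,1]$. For fixed $z\ge0$ and large $n$, the variable $\sqrt nG_n(z/\sqrt n)$ thus has mean $z/2$ and variance at most $z/(2\sqrt n)$. By monotonicity, it converges in probability to $z/2$ uniformly on compact sets. Hence
$$\sqrt n(\psi_1(f)-1)=2h_2-\tfrac12h_3^-+o_P(1).$$

For $m\in\mathbb R^3$, let $\nu_m$ be the law of $2\xi_2-\tfrac12\xi_3^-$, where $\xi_j\sim N(m_j,12)$ are independent. By Step 1, the posterior law of $\sqrt n(\psi_1(f)-1)$ is within $o_P(1)$ of $\nu_{\Delta_n}$ in $d_{BL}$.

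Cramér's decomposition theorem says that if a sum of two independent variables is normal, then each is normal or constant. The variable $\xi_3^-$ is nonconstant and has an atom, so $\nu_m$ is never normal. The normal laws, with point masses included, form a weakly closed set. The distance $\gamma(m)$ from $\nu_m$ to that set is therefore strictly positive, and it is continuous in $m$. Applying the continuous mapping theorem to $\gamma(\Delta_n)$ proves (i).

Finally, under the joint law, $\sqrt n(\psi_1(f)-1)$ converges to a mixture of the laws $\nu_m$, which has no atoms. The probability that its absolute value is at most $n^{-1/4}$ thus tends to zero. Since $\Psi_1(f_0)=1$, this proves (ii). ∎
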